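\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{assu}{Assumption}
\newcommand{\rmk}{\noindent\textit{\textbf{Remark}}. }
\newcommand{\prf}{\noindent\textit{\textbf{Proof}}. }
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bfseries A Short Proof of the Oracle Properties of\\ Specification LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}:
This paper gives a short, self-contained proof that the Specification LASSO (S-LASSO) of Dong, Ge, Li and Su is selection consistent.
After a change of variables, two elementary inequalities bound the LASSO criterion from below by a function whose minimizer can be read off.
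Support recovery, correct signs and uniqueness follow together, without subgradients or optimality conditions for nonsmooth problems.
One more inequality reduces the second step to least squares and gives asymptotic normality.
We also correct the treatment of the truncation error.
The original hypotheses force this error to vanish, and an example shows that for other bases it requires a separate condition, which we supply.

\section{Introduction}\label{sec1}

A regression with many candidate covariates raises two questions: \emph{which} covariates matter, and \emph{in what form} they enter.
\citet{DGLS}, henceforth DGLS, answer both with S-LASSO.
It runs a LASSO over linear terms, series terms and pairwise tensor products, and then refits by adaptive group LASSO.
Their main result (their Theorem 4.1) states that the first step recovers the sign of every coefficient with probability approaching one (w.p.a.1).
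Their consistency and normality theorems rest on it.

In this paper, we prove this result by a direct comparison.
Split the coefficients into a relevant part $u_1$ and an irrelevant part $u_2$, and let $t$ be the coefficient vector obtained by regressing the fitted values on the relevant columns.
If $s$ is the true sign vector, the irrepresentable condition with margin $\eta$ gives
\[
\|u\|_1\ \ge\ s\T t+\eta\|u_2\|_1 .
\]
Thus, for fixed $t$, the penalty charges at least $\eta\lambda_n$ per unit of $\|u_2\|_1$ above its linear part, and this is more than the squared error can gain.
What remains is a quadratic problem in $t$.

\textbf{Literature Review}

The LASSO is due to \citet{Tib}, and its sign consistency under the irrepresentable condition to \citet{ZY}; see also \citet{Zou}.
DGLS reduce their theorem to two events through the Karush--Kuhn--Tucker (KKT) conditions, and then invoke Theorem 3 of \citet{ZY}.

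The shortest complete argument that we know is the primal--dual witness method of \citet{Wai}, which builds on \citet{Fuchs}.
Versions of it appear in \citet{CP} and, recently, in \citet{MP}.
It characterizes minimizers by subgradients, constructs a primal--dual pair, checks strict dual feasibility and signs through two families of tail bounds, and obtains uniqueness from a further argument.
Our formula for the minimizer is the one found in that literature, and the inequality above is a primal counterpart of Fuchs's dual certificate.
The closest work in spirit is that of \citet{Tro05}, who proves Fuchs's noiseless recovery condition directly, and \citet{Tro06}, who compares objective values after characterizing a restricted minimizer by subgradients.

The other tools are also classical.
The change of variables is the partialling out of \citet{FW}.
Our maximal inequality is the symmetrization argument behind Nemirovski's inequality; see \citet{DGVW}.
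The degeneration of Hermite Gram matrices is known from \citet{CG}.
Oracle properties of adaptive penalties go back to \citet{Zou}, \citet{WL} and \citet{HHW}.
We prove each of the lemmas that we use.

The paper makes three contributions.
First, it replaces the KKT characterization, the dual construction and the uniqueness argument by one lower bound, which leaves a single random maximum to control.
Second, it treats the adaptive step by one comparison with least squares.
Third, it settles the role of the truncation error.
With Hermite functions and a diverging truncation level, the eigenvalue assumption of DGLS can hold only if the true model is linear.
Our main argument does not depend on linearity: it covers nonlinear and interactive components whenever the truncation error is nearly uncorrelated with the regressors.
Without such a condition the conclusion can fail.

Sections \ref{sec2} and \ref{sec3} recall the model and the estimator.
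Section \ref{sec4} states the results, Section \ref{sec5} examines the hypotheses, and Section \ref{sec6} concludes.
The lemmas and the proofs of the theorems are in the Appendices.

\section{Model Setup}\label{sec2}

\subsection{Partially Linear Additive Model}

We observe a response and $P=P_n$ covariates that satisfy
\begin{equation}\label{eq:model}
Y_i=\sum_{l\in\bm L}\alpha_lX_{li}+\sum_{r\in\bm R}m_r(X_{ri})+\sum_{(a,b)\in\bm S}m_{ab}(X_{ai},X_{bi})+\epsilon_i,\qquad i=1,\dots,n .
\end{equation}
The intercept is treated as the linear term $X_{0i}=1$.
The finite sets $\bm L,\bm R,\bm S$ do not depend on $n$, and neither does the joint law of the error and the covariates appearing in \eqref{eq:model}.
Write $Y$, $X_j$ and $U$ for the $n$-vectors with entries $Y_i$, $X_{ji}$ and $\epsilon_i$.

\subsection{Parameterization}

Let $\phi_0,\phi_1,\dots$ be a uniformly bounded orthonormal system.
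DGLS use the Hermite functions $\phi_k(x)=(\sqrt\pi\,2^kk!)^{-1/2}H_k(x)e^{-x^2/2}$.
These are orthonormal in $L^2(\mathbb R)$, solve $-\phi_k''+x^2\phi_k=(2k+1)\phi_k$, and satisfy $|\phi_k|\le\pi^{-1/4}$ \citep{Ind}.

For a truncation level $K=K_n$, the design matrix $Z$ consists of the following groups of columns, evaluated entrywise:
\[
\{X_l\},\qquad \{\phi_k(X_r):k<K\},\qquad \{\phi_k(X_a)\phi_{k'}(X_b):k,k'<K\},
\]
for $0\le l\le P$, $1\le r\le P$ and $1\le a<b\le P$.
Write $Z=(Z_1,Z_2)$, where $Z_1$ holds the $P_1=O(K^2)$ columns of the groups indexed by $\bm L,\bm R,\bm S$.
Truncating the expansions of $m_r$ and $m_{ab}$ gives
\[
Y=Z_1\beta_1+e,\qquad e=\Xi+U,
\]
where $\Xi$ is the truncation error.
Put $\beta=(\beta_1,0)$, $s=\sign(\beta_1)$ and $d=\min_j|\beta_{1j}|$.

\subsection{Partialling Out the Relevant Covariates}

Let $W$ be the residual from projecting the columns of $Z_2$ on the span of $Z_1$, and put $D=(Z_1,W)$.
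When $Z_1$ has full column rank,
\begin{equation}\label{eq:FW}
Z_2=Z_1A+W,\qquad W\T Z_1=0,\qquad A=(Z_1\T Z_1)^{-1}Z_1\T Z_2 .
\end{equation}

\section{Estimation}\label{sec3}

\subsection{Step 1: Initial Selection}

The first estimator $\widetilde\beta$ minimizes
\[
F(u)=\|Y-Zu\|_2^2+\lambda_n\|u\|_1 .
\]

\subsection{Step 2: Group Selection}

Let $N_g\in\{1,K,K^2\}$ be the size of group $g$.
The S-LASSO estimator $\widehat\beta$ minimizes
\[
\|Y-Zu\|_2^2+\widetilde\lambda_n\sum_g\widehat w_g\|u_g\|_2,\qquad \widehat w_g=\sqrt{N_g}\big/\|\widetilde\beta_g\|_2 ,
\]
where an infinite weight imposes $u_g=0$.
We compare it with the oracle least squares estimator $\bar\beta=(Z_1\T Z_1)^{-1}Z_1\T Y$.

\section{Theoretical Results}\label{sec4}

\subsection{Assumptions}

Let $V_{11}^{(n)}=Z_1\T Z_1/n$ and $V_{11}=EV_{11}^{(n)}$, and write $\rho_{\min}$ for the smallest eigenvalue.

\begin{assu}\label{as1}
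The observations are i.i.d.\ and the covariates have finite second moments.
Given the covariates, $\epsilon_i$ has mean $0$ and variance $\sigma^2$.
For some $z_1,z_2>0$ and all $x>0$, $\Pr(|\epsilon_i|>x)\le\exp\{-(x/z_1)^{z_2}\}$.
\end{assu}

\begin{assu}\label{as2}
For constants $0\le c_1<c_2<1$ and $c_3,c_4>0$:
(a) $K_n=O(n^{c_1/2})$;
(b) $d\ge c_4n^{(c_2-1)/2}$;
(c) $\rho_{\min}(V_{11}^{(n)})>c_3$ w.p.a.1.
\end{assu}

\begin{assu}\label{as3}
For a constant $\eta\in(0,1]$, $\|A\T s\|_\infty\le1-\eta$ w.p.a.1.
\end{assu}

\rmk
These are Assumptions 1--3 of DGLS, the last being the strong irrepresentable condition of \citet{ZY}.
DGLS state the eigenvalue bound for $V_{11}$ and explain it as a bound for $V_{11}^{(n)}$.
In their setting, case (i) below, our proof covers both readings.
Their smoothness assumption is not needed.

\begin{assu}\label{as4}
(a) $\lambda_n/\sqrt n=o(n^{(c_2-c_1)/2})$ and $\lambda_n/n^{1/2+\delta}\to\infty$ for some $\delta>0$;
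(b) $\max_j\|X_j\|_2^2=O_P(n)$;
(c) $\log P=O(n^\kappa)$ for some $0<\kappa<2\delta$.
\end{assu}

\rmk
Part (a) is the tuning condition in the theorem of DGLS.
Parts (b) and (c) weaken two conditions that they state in their appendix and use in their proof, namely $\max_j\|X_j\|_2^2\le M_0n$ (their Lemma A.2) and polynomial growth of $P$ (their Lemma A.4).
Example \ref{ex1} shows that the theorem is false with no bound on $P$.
For Gaussian errors, exponential growth was already allowed by \citet{ZY}.

\subsection{Selection Consistency}

We write $u=_s\beta$ when $u$ and $\beta$ have the same sign in every coordinate, with $\sign(0)=0$.

\begin{thm}[Selection Consistency]\label{thm1}
Let Assumptions \ref{as1}--\ref{as4} hold, and suppose that either
\begin{enumerate}
\item[(i)] the $\phi_k$ are the Hermite functions and $K_n\to\infty$; or
\item[(ii)] $\|D\T\Xi\|_\infty=o_P(\lambda_n)$.
\end{enumerate}
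Then, w.p.a.1, $F$ has a unique minimizer $\widetilde\beta$, and $\widetilde\beta=_s\beta$.
\end{thm}

\rmk
Case (i) is Theorem 4.1 of DGLS.
It is contained in case (ii), because its hypotheses force $\bm R=\bm S=\emptyset$ and hence $\Xi=0$ (Lemma \ref{lem3}).
Case (ii) also includes Hermite models whose expansions stop at a fixed $K$, and models with infinite expansions such as Example \ref{ex2}.

\rmk
DGLS dispose of $\Xi$ in their Lemma A.3, which bounds the variance of linear combinations of $n^{-1/2}Z\T\Xi$ but not their mean.
The mean can dominate $\lambda_n/\sqrt n$.
Example \ref{ex3} shows that boundedness, orthonormality and fast approximation, the properties of the basis used in their proof, do not imply the conclusion.

\subsection{Asymptotic Normality}

\begin{thm}[Oracle Equivalence]\label{thm2}
In either case of Theorem \ref{thm1}, let $\widetilde\lambda_n=o(n^{c_2/2})$.
Then $\widehat\beta=_s\beta$ w.p.a.1, and $\|\widehat\beta_1-\bar\beta\|_2=o_P(n^{-1/2})$.
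\end{thm}

\rmk
By orthonormality, every fitted function $\widehat m_r$ or $\widehat m_{ab}$ is then within $o_P(n^{-1/2})$ in $L^2$ of the series estimator that knows the true model.

\begin{thm}[$\sqrt n$-Consistency]\label{thm3}
In case (i) of Theorem \ref{thm1}, let $\widetilde\lambda_n=o(n^{c_2/2})$.
Then $\bm R=\bm S=\emptyset$, so that $\beta_1=(\alpha_l)_{l\in\bm L}$, and
\[
\sqrt n\,(\widehat\beta_1-\beta_1)\xrightarrow{d}N(0,\sigma^2V_{11}^{-1}).
\]
\end{thm}

\rmk
This gives Theorems 4.2 and 4.3 of DGLS, whose proofs likewise retain the conditions on $\lambda_n$ and $K_n\to\infty$.
Their assertions about $\widehat m_r$ and $\widehat m_{ab}$ range over empty sets, and their matrix $\bm G(\bm x)$ is the identity.

\section{Examples}\label{sec5}

This section examines the hypotheses and is not used in the proofs.
Throughout, the errors are $N(0,1)$ and independent of the covariates, $K=\lceil\sqrt{\log n}\,\rceil$, $\lambda_n=n^{3/4}$, and $(c_1,c_2,\delta)=(0.1,0.9,1/8)$.

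We use the following test for failure.
At any minimizer of $F$, the residual $v$ satisfies $\|Z\T v\|_\infty\le\lambda_n/2$, since otherwise a small change in one coordinate would lower $F$.
If that minimizer has $u_2=0$, then $W\T Y=W\T v=Z_2\T v-A\T Z_1\T v$.
Hence, when the columns of $A$ have $\ell_1$ norm at most one,
\begin{equation}\label{eq:fail}
\|W\T Y\|_\infty>\lambda_n\quad\Longrightarrow\quad\text{every minimizer selects an irrelevant column.}
\end{equation}

\subsection{The Number of Covariates}

\begin{exmp}\label{ex1}
Take the Hermite functions, $Y_i=1+\epsilon_i$, and $P=4^n$ independent covariates uniform on $\{-1/2,1/2\}$.
The entries of $A$ are column means of $Z_2$, so they are at most $\pi^{-1/4}<1$ in modulus.
All hypotheses of case (i) hold except Assumption \ref{as4}(c).
With probability $1-(1-2^{-n})^P\to1$, some $X_j$ equals $\sign(U)/2$.
Its entry in $W\T Y$ is at least $(\sum_i|\epsilon_i|-|\sum_i\epsilon_i|)/2$, which is of order $n$.
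By \eqref{eq:fail}, selection fails w.p.a.1.
\end{exmp}

\subsection{The Truncation Error}

Now take $P=n$ independent covariates uniform on $[-1/2,1/2]$, and put
\[
\phi_k(x)=\sqrt2\cos\{(k+1)\pi(x+1/2)\},\qquad m=\sum_{k\ge0}2^{-k}\phi_k .
\]
In both models below, $P_1=O(\log n)$ and $d\ge4^{-K}=n^{-o(1)}$.
In the population, the relevant columns are orthonormal and orthogonal to $\Xi$.
The entries of $Z$ and $\Xi$ are bounded, so by Hoeffding's inequality and a union bound, all entries of $Z\T Z/n$ and $Z\T\Xi/n$ lie within $n^{-1/2}\log n$ of their means w.p.a.1.
On that event $\rho_{\min}(V_{11}^{(n)})\to1$ and, uniformly over entries,
\begin{equation}\label{eq:pop}
A=E(Z_1\T Z_2)/n+O(n^{-1/3}),\qquad D\T\Xi=E(Z\T\Xi)+O(n^{2/3}).
\end{equation}
In particular, Assumptions \ref{as1}, \ref{as2} and \ref{as4} hold.

\begin{exmp}\label{ex2}
Let $Y_i=m(X_{1i})m(X_{2i})+\epsilon_i$.
No irrelevant column involves both $X_1$ and $X_2$, and each $\phi_k$ has mean zero, so both expectations in \eqref{eq:pop} vanish.
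Assumption \ref{as3} and condition (ii) follow, and Theorem \ref{thm1} shows that this interaction is selected consistently.
\end{exmp}

\begin{exmp}\label{ex3}
Let $Y_i=m(X_{1i})+\epsilon_i$.
The only irrelevant column that contributes to the expectations in \eqref{eq:pop} is the linear term $X_1$.
Integration by parts gives $E\{X_{1i}\phi_k(X_{1i})\}=-2\sqrt2/\{(k+1)\pi\}^2$ for even $k$, and $0$ for odd $k$.
The moduli sum to $\sqrt2/4$.
Thus, w.p.a.1, all columns of $A$ have $\ell_1$ norm at most $1/2$, and Assumption \ref{as3} holds.
However, $|E(X_1\T\Xi)|$ is of order $n2^{-K}K^{-2}=n^{1-o(1)}$, while the corresponding entry of $W\T U$ is $O_P(\sqrt n)$.
By \eqref{eq:pop} and \eqref{eq:fail}, selection fails w.p.a.1, although Assumptions \ref{as1}--\ref{as4} hold, $K_n\to\infty$ and $\|\Xi\|_\infty=O(2^{-K})$.
\end{exmp}

\section{Conclusion}\label{sec6}

Selection consistency of S-LASSO follows from one lower bound on the criterion and one maximal inequality, and the second step is a small perturbation of least squares.
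This proves the theorems of DGLS and extends selection consistency to other bases under an explicit condition on the truncation error.
A theory for infinite Hermite expansions would need different hypotheses, since it must allow the smallest eigenvalue to tend to zero.

\appendix

\section{Technical Lemmas}

The first lemma is deterministic and contains the main idea.
The second bounds the noise.
The third is needed only to place case (i) within case (ii).

\begin{lem}\label{lem1}
Suppose that $\rho_{\min}(V_{11}^{(n)})\ge c_3$, $\|A\T s\|_\infty\le1-\eta$, and
\begin{equation}\label{eq:event}
\|D\T e\|_\infty<\frac{\eta\lambda_n}{2},\qquad \Delta:=\frac{\lambda_n\sqrt{P_1}}{nc_3}<d .
\end{equation}
Then $F$ has a unique minimizer $\widetilde\beta$, with $\widetilde\beta=_s\beta$ and $\|\widetilde\beta-\beta\|_2\le\Delta$.
\end{lem}

\prf
Change variables from $(u_1,u_2)$ to $(t,u_2)$, where $t=u_1+Au_2$.
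By \eqref{eq:FW}, $Zu=Z_1t+Wu_2$ and $W\T(Y-Z_1t)=W\T e$.
Therefore
\begin{align*}
\|Y-Zu\|_2^2&\ \ge\ \|Y-Z_1t\|_2^2-2\|W\T e\|_\infty\|u_2\|_1,\\
\|u\|_1&\ \ge\ s\T(t-Au_2)+\|u_2\|_1\ \ge\ s\T t+\eta\|u_2\|_1 .
\end{align*}
Adding $\lambda_n$ times the second line to the first,
\begin{equation}\label{eq:key}
F(u)\ \ge\ \Big\{\|Y-Z_1t\|_2^2+\lambda_ns\T t\Big\}+\Big(\eta\lambda_n-2\|W\T e\|_\infty\Big)\|u_2\|_1 ,
\end{equation}
with equality when $u_2=0$ and $\sign(t)=s$.
The right side is a positive definite quadratic in $t$ plus a positive multiple of $\|u_2\|_1$.
Its only minimizer is
\[
u_2=0,\qquad t=t^*:=\beta_1+(Z_1\T Z_1)^{-1}\big(Z_1\T e-\lambda_ns/2\big).
\]
Every entry of $Z_1\T e-\lambda_ns/2$ is at most $\lambda_n$ in modulus, so $\|t^*-\beta_1\|_2\le\Delta<d$ and $\sign(t^*)=s$.
Hence \eqref{eq:key} is an equality at $(t^*,0)$, which is therefore the only minimizer of $F$.
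\qed

\begin{lem}\label{lem2}
Under Assumption \ref{as1}, let $a_1,\dots,a_N\in\mathbb R^n$ be functions of the covariates with $\|a_j\|_2\le1$.
Then
\[
E\max_j|a_j\T U|\le2\sqrt{2\log(2N)}\;E\|U\|_\infty .
\]
\end{lem}

\prf
Given the covariates, the errors are independent and centered.
Let $U'$ be a conditionally independent copy of $U$, and put $\zeta=U-U'$ and $H=\max_j|a_j\T\zeta|$.
By Jensen's inequality, $E\max_j|a_j\T U|\le EH$.
Let $E_*$ denote expectation given the covariates and all $|\zeta_i|$, under which the nonzero $\zeta_i$ have independent fair signs.
Since $\cosh x\le\exp(x^2/2)$, for every $\tau>0$,
\[
\exp(\tau E_*H)\le\sum_{j}2E_*\cosh(\tau a_j\T\zeta)\le2N\exp\big(\tau^2\|\zeta\|_\infty^2/2\big).
\]
Taking logarithms and optimizing over $\tau$ gives $E_*H\le\sqrt{2\log(2N)}\,\|\zeta\|_\infty$.
Finally, $E\|\zeta\|_\infty\le2E\|U\|_\infty$.
\qed

\begin{lem}\label{lem3}
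For the Hermite functions, if $K\ge2$ and $\bm R$ or $\bm S$ is nonempty, then $\rho_{\min}(V_{11}^{(n)})$ and $\rho_{\min}(V_{11})$ are at most $\sqrt{2/K}$.
\end{lem}

\prf
Fix $y$ and put $f=\sum_{k<K}\phi_k(y)\phi_k$, so that $f(y)=\int f^2=\sum_{k<K}\phi_k(y)^2$.
The differential equation gives $\int f'^2\le\int f\,(-f''+x^2f)\le2K\int f^2$.
By the Cauchy--Schwarz inequality,
\[
f(y)^2=\int_{-\infty}^yff'-\int_y^\infty ff'\le\sqrt{2K}\,f(y),
\]
that is, $\sum_{k<K}\phi_k(y)^2\le\sqrt{2K}$.
In either matrix, the diagonal entries of a univariate group therefore average at most $\sqrt{2/K}$, and those of a tensor group at most $2/K$.
The smallest eigenvalue is at most every diagonal entry.
\qed

\section{Proofs}

\subsection{Proof of Theorem \ref{thm1}}

\prf
Consider case (ii).
By Lemma \ref{lem1}, it suffices to show that \eqref{eq:event} holds w.p.a.1.
Since $P_1=O(n^{c_1})$, Assumptions \ref{as4}(a) and \ref{as2}(b) give
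\[
\Delta=o(n^{(c_2-1)/2})=o(d).
\]
The matrix $D$ depends only on the covariates and has $N=O(P^2K^2)$ columns, so $\log(2N)=O(n^\kappa)$.
Its largest column norm $M$ is $O_P(\sqrt n)$, by Assumption \ref{as4}(b), the boundedness of the $\phi_k$, and the fact that projections do not increase norms.
The errors have all moments, so $E\|U\|_\infty\le(nE|\epsilon_1|^q)^{1/q}=O(n^{1/q})$ for every $q\ge1$.
Choose $q$ with $1/q\le\delta-\kappa/2$.
Lemma \ref{lem2} for the columns of $D/M$ and Markov's inequality give
\[
\|D\T U\|_\infty=O_P\big(n^{1/2+\kappa/2+1/q}\big)=o_P(\lambda_n).
\]
Together with (ii), this yields $\|D\T e\|_\infty=o_P(\lambda_n)$, as required.

In case (i), Lemma \ref{lem3} and Assumption \ref{as2}(c) force $\bm R=\bm S=\emptyset$.
Thus $\Xi=0$ and (ii) holds.
The same is true if the eigenvalue bound is imposed on $V_{11}$ instead.
The columns of $Z_1$ are then a fixed set of covariates, so the law of large numbers gives the bound for $V_{11}^{(n)}$ w.p.a.1.
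\qed

\subsection{Proof of Theorem \ref{thm2}}

\prf
Work on the event where the hypotheses of Lemma \ref{lem1} hold, with $n$ so large that $\Delta\le d/2$.
The irrelevant groups have infinite weights, so $\widehat\beta_2=0$.
Every relevant coordinate of $\widetilde\beta$ is at least $d/2$ in modulus, so each of the $J=|\bm L|+|\bm R|+|\bm S|$ remaining weights is at most $2/d$.
The penalty is therefore Lipschitz in $u_1$ with constant $2J\widetilde\lambda_n/d$.
Put $h=\widehat\beta_1-\bar\beta$.
Comparing the criterion at $\widehat\beta_1$ and at $\bar\beta$,
\[
nc_3\|h\|_2^2\le\|Z_1h\|_2^2=\|Y-Z_1\widehat\beta_1\|_2^2-\|Y-Z_1\bar\beta\|_2^2\le\frac{2J\widetilde\lambda_n}{d}\,\|h\|_2 .
\]
Hence $\sqrt n\,\|h\|_2\le2J\widetilde\lambda_n/(c_3c_4n^{c_2/2})\to0$.
Also $\|\bar\beta-\beta_1\|_2=\|(Z_1\T Z_1)^{-1}Z_1\T e\|_2\le\Delta\le d/2$ and $n^{-1/2}=o(d)$, so $\sign(\widehat\beta_1)=s$ for large $n$.
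\qed

\subsection{Proof of Theorem \ref{thm3}}

\prf
We have shown that $\bm R=\bm S=\emptyset$ and $\Xi=0$.
The law of large numbers gives $V_{11}^{(n)}\to V_{11}$ in probability, and the limit is invertible by Assumption \ref{as2}(c).
The central limit theorem gives $n^{-1/2}Z_1\T U\xrightarrow{d}N(0,\sigma^2V_{11})$.
By Theorem \ref{thm2},
\[
\sqrt n\,(\widehat\beta_1-\beta_1)=\big(V_{11}^{(n)}\big)^{-1}n^{-1/2}Z_1\T U+o_P(1),
\]
and Slutsky's theorem completes the proof.
\qed

\end{document}
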